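\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{On Attaining the Permutation Invariant Oracle under Equicontinuous Losses:
A Second-Moment Threshold in Log-Concave Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
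\maketitle

\begin{abstract}
In a permutation invariant problem, the smallest risk of an equivariant rule is that of an oracle who knows the parameters up to their order. Weinstein asked whether this risk can be approached without that knowledge when the loss is not a coordinatewise average. We study the question for independent observations with parameters in a known compact set, and for all losses that are equicontinuous in a weighted average of coordinatewise distances. The weights may depend on the data and on the action, and may sit on a single coordinate.

For positive continuous likelihoods satisfying a logarithmic envelope condition, we show that the oracle is asymptotically equivalent to the Bayes rule of an i.i.d.\ prior, in all such problems at once. In exponential families with a log-concave Lebesgue carrier, of any dimension, and in a class of count models that includes the Poisson, attainability has a threshold. If the likelihood ratios have finite second moments, the nonparametric maximum likelihood plug-in rule asymptotically attains the oracle in every such problem. Its regret for Lipschitz losses is $O(\log\log n/\log n)$, which is the optimal worst-case order for normal means in an interval. If a moment of order less than two is infinite, no rule attains the oracle for estimating the parameter of the most extreme observation in a suitable direction. The boundary between these two cases is not treated.
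\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_i\overset{ind}{\sim} f_{\theta_i},\qquad i=1,\dots,n,
\end{equation}
where $\bth=(\theta_1,\dots,\theta_n)\in\Theta^n$ is fixed and unknown, and that an action $a$ incurs the loss $L(\bY,\bth,a)$. Because the loss may depend on the data, this setting includes selective inference. For instance, $L$ may involve only the parameter of the largest observation.

The problem is \emph{permutation invariant} (PI) if relabeling the coordinates does not change it. It is then reasonable to use only rules that respect relabeling. \citet{W21} showed that the smallest risk $R^*(\bth)$ of such a rule is the Bayes risk under the uniform prior on the permutations of $\bth$. The rule that achieves it, the \emph{PI oracle}, depends on $\bth$. The subject of this paper is whether a single rule $\delta$ can satisfy
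\begin{equation}\label{eq:goal}
\sup_{\bth\in\Theta^n}\{R(\bth,\delta)-R^*(\bth)\}\to0\qquad\text{as }n\to\infty .
\end{equation}

\subsection{Compound decision problems and beyond}

For a compound loss $n^{-1}\sum_i\bar L(\theta_i,a_i)$, the classical route to \eqref{eq:goal} has two steps.

The first step compares the PI oracle with the \emph{simple oracle}, which is Bayes for the i.i.d.\ prior whose marginal is the empirical distribution $G_{\bth}$ of the $\theta_i$. This was done by \citet{HR55} for binary decisions and by \citet{GR09} for squared error. \citet{HNW24} and \citet{LH25} bound the divergence between the two laws of the data, and obtain stronger comparisons of the total squared error.

The second step, due to \citet{R51}, replaces $G_{\bth}$ by an estimate, such as the nonparametric maximum likelihood estimator (NPMLE) of \citet{KW56}. For normal means under squared error, \citet{JZ09} give regret bounds for this empirical Bayes (EB) rule, and \citet{IK26} do so for a fully Bayesian rule.

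Much less is known for other losses. \citet{W21} carried out the first step in one selective problem, the estimation of the parameter of the largest observation under squared error. He left two questions open. In which other PI problems are the two oracles equivalent? And does the second step extend at all, even to that one problem? The difficulty is that a selection rule can pick the very observation at which an estimated posterior is least reliable, so that accuracy on average is not enough.

EB methods are widely used after selection \citep{E11,GK23,HT25}. Regret bounds are available for particular selection objectives \citep{CH22,CL25}, and nonparametric EB intervals are analyzed by \citet{KS26} and \citet{X26}. These results concern particular losses, and do not compare with the PI oracle under arbitrary selection.

\subsection{Contributions}

We take $\Theta$ to be fixed, known and compact. We consider all PI losses that are equicontinuous in a weighted average of coordinatewise distances (Definition~\ref{def:loss}). The loss need not be additive, and the weights can encode any symmetric selection rule.

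Theorem~\ref{thm:equiv} answers the first question for this class. If the likelihood is positive and continuous and satisfies a logarithmic envelope condition, the two oracles are asymptotically equivalent in all these problems. The proof couples the two joint posteriors so that they are close at every coordinate.

Theorems~\ref{thm:attain} and~\ref{thm:lower} address the second question in the log-concave exponential families of Section~\ref{sec:attain}. Let $p^*$ be the critical order below which all likelihood ratios of the model have finite moments.
\begin{enumerate}[label=(\roman*)]
\item If $p^*>2$, the NPMLE plug-in rule satisfies \eqref{eq:goal} in every problem of the class. For Lipschitz losses its regret is $O(\log\log n/\log n)$, even if only one coordinate is selected. For normal means in an interval, this is already the order of the minimax regret under compound absolute error.
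\item If $p^*<2$, no rule satisfies \eqref{eq:goal} for estimating, under squared error, the parameter of the most extreme observation in a suitable direction. If $\Theta$ is also convex, the worst minimax regret over Lipschitz losses spread over $k$ coordinates is of order $1/\log(k+1)$, up to a factor $\log\log n$.
\end{enumerate}
In these families $p^*>2$ is exactly the second-moment condition that \citet{GR09} and \citet{W21} assume when comparing the oracles. It turns out that the comparison does not need this condition, whereas attainability has its threshold there. For example, take at least three normal replicates per population, with bounded means and unknown, unequal variances. All problems of the class are asymptotically solvable if the variances can differ only by a factor less than two, and some are not if they can differ by more than two.

\subsection{Organization}

Section~\ref{sec:class} defines the class of problems. Section~\ref{sec:equiv} compares the oracles, and Section~\ref{sec:attain} gives the threshold for attainability. Section~\ref{sec:appl} treats examples, including error constraints, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

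\section{A class of permutation invariant problems}\label{sec:class}

Let $(\Theta,\varrho)$ be a compact metric space of diameter $D$, and let the $f_\theta$ be densities with respect to a measure $\nu$ on a space $\mathcal Y$. The symmetric group acts on vectors by $\by_\tau=(y_{\tau(1)},\dots,y_{\tau(n)})$, and on the action space by $a\mapsto a_\tau$. A loss is PI if $L(\by_\tau,\bvt_\tau,a_\tau)=L(\by,\bvt,a)$. A rule, possibly randomized, is PI if $\delta(\by_\tau)$ has the law of $\delta(\by)_\tau$. We write
\[
R(\bth,\delta)=\EE_{\bth}L(\bY,\bth,\delta(\bY)),\qquad
R^*(\bth)=\inf_{\delta\ \mathrm{PI}}R(\bth,\delta),
\]
and we call $\Reg(\delta)=\sup_{\bth\in\Theta^n}\{R(\bth,\delta)-R^*(\bth)\}$ the \emph{regret} of $\delta$.

For $1\le k\le n$ let $\Delta_k=\{w\in[0,1/k]^n:\sum_iw_i\le1\}$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

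\begin{definition}\label{def:loss}
A bounded PI loss belongs to $\mathcal L_k(\omega)$ if for every $\by$ and $a$ there is $w=w(\by,a)\in\Delta_k$ such that
\[
|L(\by,\bvt,a)-L(\by,\bvt',a)|\le\omega\Big(\sum_{i=1}^n w_i\,\varrho(\vartheta_i,\vartheta_i')\Big)
\qquad\text{for all }\bvt,\bvt'\in\Theta^n .
\]
When $\omega(x)=x$ we write $\mathcal L_k$ and call the loss Lipschitz.
\end{definition}

No regularity in $\by$ or $a$ is required. Compound losses correspond to $k=n$, and averages over $k$ selected coordinates to general $k$. The largest class is $\mathcal L_1(\omega)$.

For a distribution $G$ on $\Theta$, put $f_G=\int f_\theta\,G(d\theta)$ and $\pi_G(d\theta|y)=f_\theta(y)G(d\theta)/f_G(y)$. The posteriors under the i.i.d.\ prior and under the permutation prior are
\[
Q_G(\cdot|\by)=\bigotimes_{i=1}^n\pi_G(\cdot|y_i),\qquad
\Pi_{\bth}(\cdot|\by)\ \propto\ \sum_{\tau}\prod_{i=1}^nf_{\theta_{\tau(i)}}(y_i)\,\delta_{\bth_\tau}.
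\]
Let $\delta^G(\by)$ minimize $\int L(\by,\bvt,a)\,Q_G(d\bvt|\by)$ over $a$. Here $G$ may be a symmetric function of $\by$. We assume throughout that measurable minimizers exist; using approximate minimizers only adds the tolerance to our bounds. Ties are resolved after a random relabeling, so that $\delta^G$ is PI. The simple oracle is $\delta^{G_{\bth}}$.

Let $W$ be the Wasserstein distance of order one on $\Theta$. For distributions $P,Q$ on $\Theta^n$ define
\[
\T_k(P,Q)=\inf\ \max_{w\in\Delta_k}\ \sum_{i=1}^nw_i\,\EE\varrho(\vartheta_i,\vartheta_i'),
\]
where the infimum is over couplings of $\bvt\sim P$ and $\bvt'\sim Q$. The gluing lemma gives the triangle inequality, and $\T_k\le\T_1$. A small value of $\T_1$ means that one coupling is accurate at every coordinate.

\begin{lemma}\label{lem:regret}
For every $L\in\mathcal L_k(\omega)$,
\[
R(\bth,\delta^G)-R^*(\bth)\le2\,\omega\Big(\EE_{\bth}\T_k\big(\Pi_{\bth}(\cdot|\bY),Q_G(\cdot|\bY)\big)\Big).
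\]
\end{lemma}

\begin{proof}
The risk of a PI rule is constant on the permutations of $\bth$, so it equals its Bayes risk under the permutation prior \citep{W21}. By Jensen's inequality, the expected losses of any action under $\Pi_{\bth}(\cdot|\by)$ and $Q_G(\cdot|\by)$ differ by at most $\omega(\T_k)$. Hence $\delta^G(\by)$ is within $2\omega(\T_k)$ of optimal under $\Pi_{\bth}(\cdot|\by)$. The distance is a symmetric function of $\by$, so it has the same law under the permutation prior as under $\bth$. Take expectations and use Jensen's inequality again.
\end{proof}

\section{Equivalence of the two oracles}\label{sec:equiv}

Let $f^+=\max_\theta f_\theta$ and $f^-=\min_\theta f_\theta$. The only assumption in this section is the following.
\begin{enumerate}[label=(\textbf{R})]
\item For each $y\in\mathcal Y$ the function $\theta\mapsto f_\theta(y)$ is positive and continuous, and $\int f^+\log(f^+/f^-)\,d\nu<\infty$.
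\end{enumerate}

\begin{theorem}\label{thm:equiv}
Under \textup{(R)},
\[
\sup_{\bth\in\Theta^n}\EE_{\bth}\T_1\big(\Pi_{\bth}(\cdot|\bY),Q_{G_{\bth}}(\cdot|\bY)\big)\to0 .
\]
Consequently, for each modulus $\omega$, we have $R(\bth,\delta^{G_{\bth}})-R^*(\bth)\to0$ uniformly over $\bth\in\Theta^n$ and $L\in\mathcal L_1(\omega)$.
\end{theorem}

The proof sets aside a small random \emph{reservoir} of observations whose likelihood functions are nearly proportional. Suppose we reveal the parameters of all coordinates except the $i$th and those in the reservoir. The conditional law of the $i$th parameter is then close to a \citet{HT52} estimate of the simple posterior, with the reservoir as the sample. This controls all the conditional laws, and a sequential coupling in the manner of \citet{M86} completes the argument.

\section{Attainability in exponential families}\label{sec:attain}

We now specialize to $f_\theta(y)=h(y)e^{\theta\cdot y-\psi(\theta)}$ on $\mathcal Y=\{h>0\}$, with natural parameter space $\calN=\{\theta\in\RR^d:\psi(\theta)<\infty\}$ and Euclidean $\varrho$.
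\begin{enumerate}[label=(\textbf{E})]
\item $\Theta$ is a compact subset of $\calN$, and one of the following holds.

\emph{Continuous case}: $\nu$ is Lebesgue measure on $\RR^d$, and $h$ is log-concave and positive on some open set.

\emph{Lattice case}: $d=1$, $\nu$ is counting measure on $\{0,1,\dots\}$, $h$ is a positive log-concave sequence, and $h(y+1)/h(y)\ge(y+2)^{-A}$ for some constant $A$.
\end{enumerate}
This covers the normal location family, the gamma family with known shape at least one, the Poisson family, and the negative binomial family with known size at least one. From now on $c$ and $C$ denote positive constants that depend only on $h$ and $\Theta$, and all bounds are for $n$ larger than such a constant.

The \emph{critical moment} of the model is
\[
p^*=\inf_{\theta,\theta'\in\Theta}\ \sup\big\{p\ge1:\EE_\theta(f_{\theta'}/f_\theta)^p<\infty\big\}.
\]
The moment in this display is finite exactly when $\theta+p(\theta'-\theta)\in\calN$. An integrable log-concave function decays exponentially, so $\calN$ is open. By compactness $p^*>1$. Moreover, $p^*>2$ if and only if all the second moments are finite, that is, $2\Theta-\Theta\subset\calN$.

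Let $\hat G$ be a maximizer of $\prod_if_G(Y_i)$ over the distributions on $\Theta$, chosen symmetrically in $\bY$. Put $\hat\T_k=\T_k(\Pi_{\bth}(\cdot|\bY),Q_{\hat G}(\cdot|\bY))$. The estimate $\hat G$ does not depend on the loss or on the selection rule.

\begin{theorem}\label{thm:attain}
Assume \textup{(E)}. The following hold for all $\bth\in\Theta^n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p^*>2$, then with $\epsilon_n=C\log\log n/\log n$ we have $\EE_{\bth}\hat\T_1\le\epsilon_n$ and $\PP_{\bth}(\hat\T_1>\epsilon_n)\le\epsilon_n$. Hence
\[
\Reg(\delta^{\hat G})\le2\omega(\epsilon_n)\qquad\text{for every }L\in\mathcal L_1(\omega).
\]
\item For any $p^*$ and $1\le k\le n$, we have $\EE_{\bth}\hat\T_k\le\epsilon_{n,k}:=C\log\log n/\log(k+1)$. Hence $\Reg(\delta^{\hat G})\le2\omega(\epsilon_{n,k})$ for every $L\in\mathcal L_k(\omega)$.
\item If $p^*>2$, then in the continuous case
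\[
\EE_{\bth}\max_{i\le n}\Big\|\int\vartheta_i\,Q_{\hat G}(d\bvt|\bY)-\int\vartheta_i\,\Pi_{\bth}(d\bvt|\bY)\Big\|\le Cn^{-c}.
\]
\end{enumerate}
\end{theorem}

The role of the exponent two can be guessed from a two-point model. The mixing weight is estimated to within $n^{-1/2}$, and the largest likelihood ratio in a sample from one component is about $n^{1/p^*}$. Their product vanishes when $p^*>2$. This reasoning does not carry over to a continuum of parameters, where the mixing distribution can be estimated only at a logarithmic rate.

The proof uses instead the density on the segment from an extreme observation to the bulk of the data. Its values there are noisy moments of the posterior at that observation. After rescaling, the $j$th moment is that of a variable with values in an interval $[1,x_1]$, and the noise is of size $\rho^j$. The second-moment condition gives $\rho<1$. Runge's theorem then supplies a polynomial that is near one on the interval and near zero on the disc of radius $\rho$, and this polynomial removes the noise. Extrapolation by linear combinations of counts goes back to \citet{GT56}.

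For the converse, fix a vector $v\in\RR^d$. The \emph{top-$k$ weights} $w_i(\by)$ give $1/k$ to each of the $k$ largest values of $v\cdot y_i$, with weight shared equally among ties. Estimates $a_i$ take values in the convex hull of $\Theta$.

\begin{theorem}\label{thm:lower}
Assume \textup{(E)}. The following bounds hold for every rule $\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p^*<2$, there is a vector $v$ such that $\Reg(\delta)\ge c$ for the loss $\sum_iw_i(\by)\|a_i-\vartheta_i\|^2$ with the top-$1$ weights.
\item If $p^*<2$ and $\Theta$ is convex, then for the same $v$ and all $1\le k\le cn$, we have $\Reg(\delta)\ge c/\log(k+1)$ for the loss $\sum_iw_i(\by)\|a_i-\vartheta_i\|$ with the top-$k$ weights.
\item If $\Theta$ is convex and not a single point, then $\Reg(\delta)\ge c/\log n$ for the loss $n^{-1}\sum_i\|a_i-\vartheta_i\|$. In the normal location family, $\Reg(\delta)\ge c\log\log n/\log n$.
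\end{enumerate}
\end{theorem}

The proof combines sparse mixtures, as in \citet{I97} and \citet{DJ04}, with moment matching. The rate $\log\log n/\log n$ is familiar from the estimation of a compactly supported normal mixing distribution \citep{WY20}. Since $\mathcal L_n\subset\mathcal L_k$, the two theorems give the following picture.

\begin{corollary}\label{cor:phase}
Assume \textup{(E)}, with $\Theta$ convex and not a single point. Let $\mathcal M(n,k)=\sup_{L\in\mathcal L_k}\inf_\delta\Reg(\delta)$. For all $1\le k\le n$,
\begin{align*}
\frac c{\log n}&\le\mathcal M(n,k)\le\frac{C\log\log n}{\log n}&&\text{if }p^*>2,\\
\frac c{\log(k+1)}&\le\mathcal M(n,k)\le\frac{C\log\log n}{\log(k+1)}&&\text{if }p^*<2.
\end{align*}
In the normal location family, $\mathcal M(n,k)$ is of order $\log\log n/\log n$ for every $k$.
\end{corollary}

\section{Consequences for particular problems}\label{sec:appl}

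\begin{enumerate}[wide,labelindent=0pt]
\item \emph{Estimation of selected parameters.}
Let $L=\sum_iw_i(\by)\|a_i-\vartheta_i\|^2$, where $w(\by)\in\Delta_1$ is any equivariant choice of weights. The oracle reports its posterior means, and the excess risk of a PI rule is its weighted mean squared distance from them. In the continuous case with $p^*>2$, Theorem~\ref{thm:attain}(c) therefore gives $\Reg(\delta^{\hat G})\le Cn^{-c}$, uniformly over selection rules. This includes the problem that \citet{W21} left open, the mean of the largest observation in the bounded normal model. For gamma observations with rates in $[\lambda_-,\lambda_+]$ we have $p^*=\lambda_+/(\lambda_+-\lambda_-)$. The same problem is then solvable if $\lambda_+<2\lambda_-$ and unsolvable if $\lambda_+>2\lambda_-$, although the two oracles are equivalent in both cases.

\item \emph{Losses that are not additive.}
Let $d=1$, and let a symmetric rule select $k$ coordinates. Estimating the empirical distribution of their parameters in the distance $W$ is a problem in $\mathcal L_k$. For $k\ge2$, ranking them under the loss
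\[
\binom k2^{-1}\sum_{i\text{ ranked above }j}(\vartheta_j-\vartheta_i)_+
\]
is a problem in $\mathcal L_k(\omega)$ with $\omega(x)=2x$. Choosing a shortlist $a$ of $m$ populations under the loss $-\max_{i\in a}\vartheta_i$ is a problem in $\mathcal L_1(\omega)$ with $\omega(x)=mx$. In the last example the weights depend on the action.

\item \emph{Unknown variances.}
Suppose that population $i$ yields $m\ge3$ replicates from $N(\mu_i,\sigma_i^2)$, with $|\mu_i|\le\mu_+$ and $0<\sigma_-^2\le\sigma_i^2\le\sigma_+^2$. The sum and the sum of squares of the replicates follow an exponential family. Its carrier is proportional to $(y_2-y_1^2/m)^{(m-3)/2}$ on $\{y_2>y_1^2/m\}$, which is log-concave. The natural parameter is $(\mu/\sigma^2,-1/(2\sigma^2))$ and $\calN$ is a half-plane, so $p^*=\sigma_+^2/(\sigma_+^2-\sigma_-^2)$. The threshold is $\sigma_+^2=2\sigma_-^2$.

\item \emph{Error constraints.}
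Let $L,K\in\mathcal L_1(\omega)$ take values in $[0,1]$, where $K$ is an error measure that must have expectation at most $\alpha$ at every $\bth$. Suppose that some action, such as making no discoveries, has $K\equiv0$. Let $\hat\delta(\by)$ minimize the $Q_{\hat G}$-expectation of $L$ among the randomized actions whose $Q_{\hat G}$-expectation of $K$ is at most $\alpha-\omega(\epsilon_n)$.
\end{enumerate}

\begin{corollary}\label{cor:valid}
Assume \textup{(E)}, $p^*>2$ and $2\omega(\epsilon_n)\le\alpha$. Then $\EE_{\bth}K(\bY,\bth,\hat\delta(\bY))\le\alpha$ for all $\bth\in\Theta^n$. Moreover,
\[
R(\bth,\hat\delta)\le R(\bth,\delta)+(2+2/\alpha)\,\omega(\epsilon_n)+\epsilon_n
\]
for every PI rule $\delta$ whose expected error under $\Pi_{\bth}(\cdot|\by)$ is at most $\alpha$ for all $\by$.
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:regret}, the expected error of $\hat\delta$ is at most $\alpha-\omega(\epsilon_n)+\omega(\EE_{\bth}\hat\T_1)\le\alpha$. Now replace $\delta$ by the error-free action with probability $2\omega(\epsilon_n)/\alpha$. This increases the expected loss by at most that probability, and lowers the conditional error to at most $\alpha-2\omega(\epsilon_n)$. On the event $\hat\T_1\le\epsilon_n$ the modified action is feasible for $\hat\delta$. There the posterior loss of $\hat\delta$ exceeds that of the modified action by at most $2\omega(\epsilon_n)$. The complementary event contributes at most $\epsilon_n$.
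\end{proof}

The competitor may know $\bth$ and need only be valid there, but it must be valid conditionally on the unordered sample. For testing $\theta_i\in\Theta_0$, one can take $K$ to be the average of $(1-\operatorname{dist}(\vartheta_i,\Theta_0)/\eta)_+$ over the rejected coordinates. This has modulus $x/\eta$ and dominates the false discovery proportion, so $\hat\delta$ controls the false discovery rate. The competitors are then held to this smoothed criterion, in which $\eta$ may tend to zero more slowly than $\epsilon_n$.

\section{Discussion}\label{sec:disc}

In the families (E), additivity of the loss is not what makes Robbins's approach work. When likelihood ratios have finite second moments, one estimated prior serves every equicontinuous PI loss and every symmetric selection rule. Below that threshold the obstacle is a lack of information about the tails, and it affects all rules.

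Several cases remain open. We have not treated $p^*=2$, and the bounds in Corollary~\ref{cor:phase} differ by a factor $\log\log n$ outside the normal family. The parameter set is fixed and known, and the NPMLE is restricted to it. Dependent models are not covered, and neither are criteria such as the familywise error over all coordinates. Finally, Corollary~\ref{cor:valid} does not compare with an oracle that is constrained only on average, since such an oracle can move its error budget between samples.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:equiv}}

Write $f_j=f_{\theta_j}$ and $p_j(y)=f_j(y)/\sum_lf_l(y)$, so that $\pi(\cdot|y):=\pi_{G_{\bth}}(\cdot|y)=\sum_jp_j(y)\delta_{\theta_j}$. Fix $\epsilon\in(0,1/4)$, and partition $\Theta$ into $m$ Borel cells of diameter at most $\epsilon$.

Choose $J\subset\mathcal Y$ with $\nu(J)>0$ on which every function $\log(f_\theta/f_{\theta'})$ oscillates by at most $\epsilon$. Such a set exists. Indeed, $y\mapsto\log f_\cdot(y)$ is a measurable map into the separable space $C(\Theta)$, so some ball of radius $\epsilon/4$ has a preimage of positive measure. Put $q_j=\int_Jf_j$ and $q=\int_Jf^->0$. Then
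\begin{equation}\label{eq:J}
e^{-\epsilon}\,q_j/q_{j'}\le f_j(y)/f_{j'}(y)\le e^{\epsilon}\,q_j/q_{j'}\qquad(y\in J).
\end{equation}
We shall prove that, for every $0<t\le\epsilon^2q$,
\begin{equation}\label{eq:main-coupling}
\EE_{\bth}\T_1(\Pi_{\bth},Q_{G_{\bth}})\le(1+4D)\epsilon+D\beta,\qquad
\beta=\frac1t\int_{\{f^+>ntf^-\}}\!f^+\,+\,2nm\exp\Big(-\frac{2\epsilon^4q^2}{m^2t}\Big).
\end{equation}

\emph{The reservoir.}
Take $X_j\sim f_j$, Bernoulli$(\epsilon)$ marks $U_j$, and a uniform permutation $\tau$, all independent. Set $\tilde Y_i=X_{\tau(i)}$, $V_i=U_{\tau(i)}$ and $\tilde\theta_i=\theta_{\tau(i)}$. The vector $\bV$ is independent of $(\tau,\tilde\bY)$, so the law of $\tilde\bth$ given $(\tilde\bY,\bV)$ is $\Pi_{\bth}(\cdot|\tilde\bY)$. The reservoir is $\calR=\{i:\tilde Y_i\in J,\ V_i=1\}$. The indicators $B_j$ of the events $j\in\tau(\calR)$ are $U_j1\{X_j\in J\}$. They are independent, with means $\epsilon q_j$.

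For $i\notin\calR$, let $\kappa_i$ be the law of $\tilde\theta_i$ given $\tilde\bY$, $\bV$ and the values of $\tau$ outside $\calR\cup\{i\}$. These determine the set $T=\tau(\calR\cup\{i\})$. For $j\in T$, the conditional probability of $\tau(i)=j$ is proportional to $f_j(\tilde Y_i)A_j$, where
\[
A_j=\sum_{\substack{g:\calR\to T\setminus\{j\}\\ \text{bijective}}}\ \prod_{l\in\calR}f_{g(l)}(\tilde Y_l).
\]
Replacing the value $j'$ by $j$ matches the terms of $A_j$ with those of $A_{j'}$, and changes one factor in each. By \eqref{eq:J}, the ratio $q_jA_j/(q_{j'}A_{j'})$ lies in $[e^{-\epsilon},e^\epsilon]$. So $\kappa_i$ is within $\epsilon$ in total variation of the normalization of
\[
\mu_l=\sum_{j\ne l}\frac{B_j}{\epsilon q_j}\,p_j(X_l)\,\delta_{\theta_j}+\frac{p_l(X_l)}{\epsilon q_l}\,\delta_{\theta_l},\qquad l=\tau(i).
\]

\emph{Concentration.}
If $\max_jp_j(y)>t$, then $nf^-(y)\le\sum_lf_l(y)<f^+(y)/t$. Hence
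\[
\sum_l\PP\Big(\max_jp_j(X_l)>t\Big)\le\frac1t\int_{\{f^+>ntf^-\}}f^+ .
\]
Condition on a value of $X_l$ with $\max_jp_j(X_l)\le t$. The mass that the first sum in $\mu_l$ gives to a cell is a sum of independent terms, whose squared ranges add up to at most $t/(\epsilon q)^2$. By Hoeffding's inequality it is within $\epsilon/m$ of its mean, except with probability $2\exp\{-2\epsilon^4q^2/(m^2t)\}$. The mass of the last term of $\mu_l$ differs from $p_l(X_l)$ by at most $t/(\epsilon q)\le\epsilon$.

Thus, on an event $\mathcal E$ of probability at least $1-\beta$, the cell masses of $\mu_l$ and $\pi(\cdot|X_l)$ differ by at most $2\epsilon$ in sum, for every $l$. After normalizing $\mu_l$ they differ by at most $4\epsilon$ in sum. It follows that
\begin{equation}\label{eq:full}
W\big(\kappa_i,\pi(\cdot|\tilde Y_i)\big)\le(1+3D)\epsilon\qquad\text{on }\mathcal E,\text{ for all }i\notin\calR .
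\end{equation}

\emph{The coupling.}
Given $(\tilde\bY,\bV)$, visit the coordinates outside $\calR$ first and those in $\calR$ last. At coordinate $i$, draw $(\tilde\theta_i,\vartheta_i')$ from an optimal coupling of two laws: that of $\tilde\theta_i$ given the earlier coordinates of $\tilde\bth$, and $\pi(\cdot|\tilde Y_i)$. This produces $\tilde\bth\sim\Pi_{\bth}(\cdot|\tilde\bY)$ and $\bvt'\sim Q_{G_{\bth}}(\cdot|\tilde\bY)$.

For $i\notin\calR$, the first of the two laws is a conditional expectation of $\kappa_i$. Convexity of $W$ and \eqref{eq:full} give, for every $i$,
\[
\EE[\varrho(\tilde\theta_i,\vartheta_i')\mid\tilde\bY,\bV]\le(1+3D)\epsilon+D\,\PP(\mathcal E^c\mid\tilde\bY,\bV)+DV_i ,
\]
where the last term covers the case $i\in\calR$. Averaging over $\bV$ leaves both marginals unchanged. Therefore $\T_1\le(1+4D)\epsilon+D\,\PP(\mathcal E^c|\tilde\bY)$ at $\tilde\bY$. Since $\T_1$ is symmetric in the data, \eqref{eq:main-coupling} follows.

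Finally take $t=\epsilon^4q^2/(m^2\log n)$. The second term of $\beta$ is $2m/n$. For large $n$, the first is at most a constant depending on $\epsilon$ times $\int_{\{f^+>\sqrt nf^-\}}f^+\log(f^+/f^-)$, which tends to zero. Letting $\epsilon\to0$ proves the first claim, and Lemma~\ref{lem:regret} gives the second. \qed

\subsection{Proof of Theorem \ref{thm:attain}}

Write $\ell=\log n$ and $H^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2d\nu$. For a compact set $\Gamma\subset\calN$ we have, with constants depending on $\Gamma$,
\begin{equation}\label{eq:decay}
h(y)e^{\theta\cdot y}\le Ce^{-c\|y\|}\qquad(\theta\in\Gamma).
\end{equation}
Indeed, a neighborhood of $\Gamma$ lies in the convex hull of finitely many points $\theta'\in\calN$, and each integrable log-concave function $h(y)e^{\theta'\cdot y}$ is bounded. We can thus fix a ball $\mathcal Y_n=\{\|y\|\le C\ell\}$ outside which $f^+<n^{-2}$ and $f^+$ has integral at most $n^{-2}$. In the continuous case we translate $y$ so that $h\ge c$ on a cube $[-r_0,r_0]^d$ with $r_0\le1$.

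Since $f^+/f^-\le Ce^{D\|y\|}$, we have $\int f^+(f^+/f^-)^\gamma<\infty$ for some $\gamma>0$. In particular (R) holds. In \eqref{eq:main-coupling} we may take $J=[-c\epsilon,c\epsilon]^d$, or $J=\{0\}$ in the lattice case, so that $q\ge c\epsilon^d$ and $m\le C\epsilon^{-d}$. With $t=n^{-\gamma/(2+2\gamma)}$ and $\epsilon=t^{1/(8+8d)}$, Markov's inequality gives $\beta\le Cn^{-\gamma/2}+2nm\exp(-ct^{-1/2})$. Hence
\begin{equation}\label{eq:poly}
\EE_{\bth}\T_1(\Pi_{\bth},Q_{G_{\bth}})\le Cn^{-c}.
\end{equation}
It remains to compare $\pi_{\hat G}$ with $\pi_{G_{\bth}}$ at the observations. The first lemma follows the arguments of \citet{GV01} and \citet{Z09}.

\begin{lemma}\label{lem:hell}
There is a constant $C_0$ such that $nH^2(\hat G,G_{\bth})\le C_0\ell^{d+1}$ with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
On $\mathcal Y_n$ the function $f_G/h=\int e^{\theta\cdot y-\psi(\theta)}G(d\theta)$ is at least $n^{-C}$. Its Taylor polynomial of degree $C'\ell$ approximates it to any prescribed power of $1/n$ if $C'$ is large. That polynomial is determined by $O(\ell^d)$ moments of $e^{-\psi}G$, each bounded by a power of $n$. Discretize these moments with a sufficiently small polynomial mesh, and choose one distribution in each occupied box. We get a net of $\exp(C\ell^{d+1})$ distributions, such that every $G$ has a net point $G'$ with $|f_{G'}/f_G-1|\le1/n$ on $\mathcal Y_n$. Then $H^2(G,G')\le3/n^2$.

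With probability at least $1-1/n$ all observations lie in $\mathcal Y_n$. The net point $G'$ of $\hat G$ then satisfies $\prod_i(f_{G'}/f_{G_{\bth}})(Y_i)\ge1/4$. For a fixed $G'$, Markov's inequality and the inequality of arithmetic and geometric means bound the probability of this by
\[
2\prod_i\int f_{\theta_i}\sqrt{f_{G'}/f_{G_{\bth}}}\le2\Big(\int\sqrt{f_{G'}f_{G_{\bth}}}\Big)^n\le2e^{-nH^2(G',G_{\bth})/2}.
\]
A union bound over the net points with $nH^2(G',G_{\bth})\ge C_0\ell^{d+1}/2$ completes the proof.
\end{proof}

For a signed measure $\sigma$ on $\Theta$, let $\|\sigma\|_*$ be the supremum of $|\int\phi\,d\sigma|$ over $1$-Lipschitz functions with $|\phi|\le1$. We use two standard facts about a fixed cube or interval. By Jackson's theorem, such a function, extended to the cube, is within $C/N$ of a polynomial of degree at most $N$. By expansion in Legendre polynomials, the absolute coefficients of a polynomial of degree at most $N$, where $N\ge1$, sum to at most $C^N$ times its $L^2$ norm on the cube.

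\begin{lemma}\label{lem:invert}
Let $B=[-r,r]^d$ with $r=r_0/\lceil\ell\rceil$, and let $m$ be an integer with $2d+4\le m\le\ell$. Let $\sigma$ be a signed measure on $\Theta$ of total variation at most $C$, such that $v\mapsto\int e^{\theta\cdot v}d\sigma$ has $L^2(B)$ norm at most $\ell^{-m}$. Then
\[
\Big|\int P\,d\sigma\Big|\le\ell^{-m/5}\sup_{[-1,1]^d}|P|
\]
for every polynomial $P$ of degree at most $m/4$, and $\|\sigma\|_*\le C/m$.
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $m$ of $z\mapsto\int e^{r\theta\cdot z}d\sigma$ has error at most $(C/\ell)^m$ on $[-1,1]^d$. Its $L^2$ norm there is thus at most $C^m\ell^{d/2-m}$. A bound of the same form holds for its coefficients $r^{|\alpha|}\int\theta^\alpha d\sigma/\alpha!$. For $|\alpha|\le m/4$ we have $\alpha!\,r^{-|\alpha|}\le C^m\ell^{m/2}$, so
\[
\Big|\int\theta^\alpha d\sigma\Big|\le C^m\ell^{(d-m)/2}\le C^m\ell^{-m/4}.
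\]
The coefficient bound gives the first claim for large $n$, and Jackson's theorem gives the second.
\end{proof}

\begin{lemma}\label{lem:runge}
Let $0<\rho_0<1<x_1$. There are $c_0\in(0,1)$ and $C$ such that, for every $N\ge1$, some polynomial $P(z)=\sum_{j<N}P_jz^j$ satisfies
\[
|P-1|\le Ce^{-c_0N}\ \text{ on }[1,x_1],\qquad|P_j|\,\rho_0^j\le Ce^{-c_0N}\ \text{ for all }j .
\]
\end{lemma}

\begin{proof}
The disc $|z|\le\rho_0$ and the interval $[1,x_1]$ are disjoint, and their union has connected complement. By Runge's theorem, some polynomial $P^\circ$ is within $1/8$ of $0$ on the disc and within $1/8$ of $1$ on the interval. Let
\[
A_m(z)=\sum_{j>m}\binom{2m+1}jz^j(1-z)^{2m+1-j}.
\]
Then $|A_m(z)|\le(9/16)^m$ for $|z|\le1/8$, and $1-A_m(z)=A_m(1-z)$. Take $P=A_m\circ P^\circ$ with $m$ proportional to $N$, and apply Cauchy's estimate on the disc. Bounded values of $N$ are absorbed in $C$.
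\end{proof}

The next lemma is the main step. Its parts (b) and (c) apply at points near which fewer than one observation is expected.

\begin{lemma}\label{lem:post}
Let $G,G'$ be distributions on $\Theta$ with $nH^2(G,G')\le C_0\ell^{d+1}$. Write $\pi=\pi_G(\cdot|y)$ and $\pi'=\pi_{G'}(\cdot|y)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $nf_G(y)\ge M$, where $2\le M\le n$, then $W(\pi,\pi')\le C\log\ell/\log M$.
\item If $p^*>2$ and $nf_G(y)\ge\ell^{-d-1}$, then $W(\pi,\pi')\le C\log\ell/\ell$.
\item In the continuous case with $p^*>2$, there is $c>0$ such that the means of $\pi$ and $\pi'$ differ by at most $Cn^{-c}$ whenever $nf_G(y)\ge n^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part $y\in\mathcal Y_n$. Put $\bar f=f_G+f_{G'}$ and
\[
\sigma(d\theta)=\frac{f_\theta(y)}{\bar f(y)}\,(G'-G)(d\theta),\qquad
\Lambda(s)=\int e^{\theta\cdot s}\sigma(d\theta),\qquad
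\eta^2=\frac{2C_0\ell^{d+1}}{nf_G(y)} .
\]
The total variation of $\sigma$ is at most one, and
\begin{equation}\label{eq:sigma}
\pi'-\pi=2\sigma-\sigma(\Theta)(\pi+\pi').
\end{equation}
So $W(\pi,\pi')\le C\|\sigma\|_*$. The exponential form of the model gives
\[
(f_{G'}-f_G)(y+s)=\frac{h(y+s)}{h(y)}\bar f(y)\Lambda(s),\qquad
\bar f(y+s)\le\frac{h(y+s)}{h(y)}\bar f(y)\max_{\theta\in\Theta}e^{\theta\cdot s}.
\]
Since $\int(f_{G'}-f_G)^2/\bar f\le2H^2(G,G')$, we obtain
\begin{equation}\label{eq:energy}
\int\Lambda(s)^2\,\frac{h(y+s)}{h(y)}\,\min_{\theta\in\Theta}e^{-\theta\cdot s}\,ds\le\eta^2,
\end{equation}
with a sum over the integers $s\ge-y$ in the lattice case. Part (a) is trivial unless $M$ exceeds a large fixed power of $\ell$. In that part we may therefore assume that $\eta\le M^{-1/3}$ and that $\log M/\log\ell$ is large.

\emph{Continuous case.}
Let $S=\lceil\ell\rceil$ and $u=y/S$, so that $\|u\|\le C$. Let $a$ and $b$ be the minimum and maximum of $\theta\cdot u$ on $\Theta$. The function $x(\theta)=e^{b-\theta\cdot u}$ takes values in $[1,x_1]$ for a constant $x_1>1$. With $B$ as in Lemma~\ref{lem:invert}, define
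\[
F_j(v)=\int x(\theta)^je^{\theta\cdot v}\sigma(d\theta)=e^{jb}\Lambda(v-ju),\qquad v\in B,\quad1\le j\le S .
\]
We have $y+v-ju=(1-j/S)y+(j/S)(Sv/j)$, and $Sv/j\in[-r_0,r_0]^d$. Log-concavity gives $h(y+v-ju)\ge c\,h(y)^{1-j/S}$. Restricting \eqref{eq:energy} to $B-ju$ yields
\begin{equation}\label{eq:moments}
\|F_j\|_{L^2(B)}\le C\eta\rho^j,\qquad\text{where }\rho^2=e^{2b-a}h(y)^{1/S}.
\end{equation}

By \eqref{eq:decay} we always have $\rho\le C$. In part (a), therefore, $\|F_1\|_{L^2(B)}\le M^{-1/4}$. Apply Lemma~\ref{lem:invert} to the measure $x\sigma$, with $m=\lfloor\log M/(4\log\ell)\rfloor$. As $1/x$ is bounded and Lipschitz, $\|\sigma\|_*\le C\|x\sigma\|_*\le C/m$. This proves (a).

For (b) and (c) we claim that $\|F_1\|_{L^2(B)}\le n^{-c}$. This was just shown if $f_G(y)\ge n^{-1/2}$, so suppose $f_G(y)<n^{-1/2}$. We have $\rho^{2S}=h(y)e^{\theta^\circ\cdot y}$ for some $\theta^\circ$ in $2\Theta-\Theta$, which is a compact subset of $\calN$. By \eqref{eq:decay}, $\rho^{2S}\le Ce^{-c\|y\|}$. We also have $\rho^{2S}\le Cf_G(y)e^{C\|y\|}$. A weighted geometric mean of these bounds eliminates $\|y\|$ and gives
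\begin{equation}\label{eq:rho}
\rho^{2S}\le Cf_G(y)^{c}\le Cn^{-c/2}.
\end{equation}
Hence $\rho\le\rho_0$ for a constant $\rho_0<1$. Take $P$ from Lemma~\ref{lem:runge} with $N=S$. Then
\[
F_1(v)=\sum_{j<S}P_jF_{j+1}(v)+\int x\,(1-P(x))\,e^{\theta\cdot v}d\sigma ,
\]
so \eqref{eq:moments} gives $\|F_1\|_{L^2(B)}\le C(S\eta+1)n^{-c_0}$. This is at most $n^{-c_0/4}$ when $nf_G(y)\ge n^{-c_0}$, which proves the claim.

Lemma~\ref{lem:invert} now applies to $x\sigma$ with $m$ of order $\ell/\log\ell$, and (b) follows. For (c), let $\phi$ be the constant one or a coordinate of $\theta$. On a fixed cube, $\phi/x=\phi\,e^{\theta\cdot u-b}$ is within $C^m/\lfloor m/4\rfloor!\le n^{-c}$ of its Taylor polynomial of degree $\lfloor m/4\rfloor$. Also $\ell^{-m/5}\le n^{-c}$. So $|\int\phi\,d\sigma|\le Cn^{-c}$, and \eqref{eq:sigma} gives (c).

\emph{Lattice case.}
For $0\le s\le\ell$, assumption (E) gives $h(y+s)/h(y)\ge\ell^{-Cs}$. By \eqref{eq:energy}, $|\Lambda(s)|\le\eta\ell^{Cs}$. These numbers are the moments of $e^\theta$ under $\sigma$. Jackson's theorem in the variable $e^\theta$ gives $\|\sigma\|_*\le C/N+\eta\ell^{CN}$ for $1\le N\le\ell$. Taking $N=\lfloor c\log M/\log\ell\rfloor$ proves (a).

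For (b) we may again suppose that $f_G(y)<n^{-1/2}$. Since $f_G(y)\ge ce^{-Cy\log(y+2)}$, we then have $c\ell/\log\ell\le y\le C\ell$. Repeat the construction above with $S=y$, $u=1$ and $v=0$. Log-concavity gives $h(y-j)\ge c\,h(y)^{1-j/y}$, so $|F_j|\le C\eta\rho^j$ for $0\le j\le y$. As before, \eqref{eq:rho} gives $\rho\le\rho_0<1$.

Take $P$ from Lemma~\ref{lem:runge} with $N=\lfloor y/2\rfloor$, and write $x^i=x^iP(x)+x^i(1-P(x))$. For $0\le i\le y/2$ this gives $|F_i|\le C(y\eta+x_1^i)e^{-c_0y/2}$. By Jackson's theorem in the variable $x$,
\[
\|\sigma\|_*\le C/N'+C^{N'}(y\eta+1)e^{-c_0y/2}\qquad(1\le N'\le y/2).
\]
Here $y\eta$ is at most a power of $\ell$. Taking $N'=\lfloor cy\rfloor$ with $c$ small proves (b).
\end{proof}

To finish, let $G=G_{\bth}$, and let $N(M)$ count the observations with $nf_G(Y_i)<M$. Then
\begin{equation}\label{eq:count}
\EE_{\bth}N(M)=\int_{\{nf_G<M\}}nf_G\,d\nu\le CM\ell^d+1/n .
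\end{equation}
Coupling the coordinates independently shows that
\[
\T_k(Q_G,Q_{\hat G})\le\max_{w\in\Delta_k}\sum_iw_i\,W\big(\pi_G(\cdot|Y_i),\pi_{\hat G}(\cdot|Y_i)\big).
\]

For part (a) of the theorem, take $M=\ell^{-d-1}$ in \eqref{eq:count}. By Lemmas~\ref{lem:hell} and~\ref{lem:post}(b), $\T_1(Q_G,Q_{\hat G})\le C\log\ell/\ell$ with probability at least $1-C/\ell$, and it is always at most $D$. Both bounds on $\hat\T_1$ follow from \eqref{eq:poly} and Markov's inequality.

Part (c) follows in the same way from Lemma~\ref{lem:post}(c), with $M=n^{-c}$, because $\T_1$ dominates the difference of the means at each coordinate.

Part (b) is trivial if $k\le\ell^{4d}$. Otherwise take $M=\sqrt k$. On the event of Lemma~\ref{lem:hell}, Lemma~\ref{lem:post}(a) gives $\T_k(Q_G,Q_{\hat G})\le C\log\ell/\log k+DN(\sqrt k)/k$. By \eqref{eq:count} the last term has mean at most $Ck^{-1/4}$, and we add \eqref{eq:poly}. The regret bounds follow from Lemma~\ref{lem:regret}. \qed

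\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Reduction to two priors.}
The Bayes rule for an i.i.d.\ prior is PI, so its risk is at least $R^*(\bth)$ at each $\bth$. Hence $\Reg(\delta)$ is at least the excess Bayes risk of $\delta$ under any i.i.d.\ prior. Take two marginals $G_0,G_1$ whose laws for $\bY$ are within $1/4$ in total variation; it suffices that $nH^2(G_0,G_1)\le1/16$. Suppose that, on an event of probability at least $1/2$ under $G_0$, the two excess posterior losses of every action add up to at least $\Delta$. Integrating against the minimum of the two densities gives
\begin{equation}\label{eq:two}
\Reg(\delta)\ge\Delta/8 .
\end{equation}

For distinct $\xi_0,\xi_1\in\Theta$, put $v=\xi_1-\xi_0$, $\xi_b=\xi_0+bv$ and $Z=v\cdot Y$. Let $\EE_0$ and $\PP_0$ refer to $\xi_0$, and let $\bar F(t)=\PP_0(Z\ge t)$. Then $f_{\xi_b}/f_{\xi_0}=e^{bZ-\chi(b)}$ with $\chi(b)=\log\EE_0e^{bZ}$.

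\emph{Perturbing the tail.}
If $p^*<2$, choose the pair so that $p=\sup\{b:\xi_b\in\calN\}$ lies in $(1,2)$. Fix $p_1\in(1,p)$ and $b_*\in(p/2,1)$. The law of $Z$ is log-concave, by Pr\'ekopa's theorem in the continuous case, and its logarithmic slope decreases to $-p$. So for $t$ larger than a constant and $s\ge0$,
\[
\bar F(t-s)\le C\bar F(t)e^{ps},\qquad\bar F(t+s)\le C\bar F(t)e^{-p_1s}.
\]
Summing over unit intervals gives
\begin{equation}\label{eq:tails}
\EE_0[e^{2b_*(Z-t)};Z<t]\le C\bar F(t),\qquad
\EE_0[e^{Z-t};Z\ge t+s]\le C\bar F(t)e^{-(p_1-1)s}.
\end{equation}
For a measure $\mu$ on $[b_*,1]$ of mass at most $8$, define
\[
G_\mu=(1-\epsilon_\mu)\delta_{\xi_0}+\int e^{\chi(b)-bt}\delta_{\xi_b}\,\mu(db),\qquad
\frac{f_{G_\mu}}{f_{\xi_0}}=1-\epsilon_\mu+\int e^{b(Z-t)}\mu(db).
\]
Here $\epsilon_\mu$ makes the total mass one, and $\epsilon_\mu\le1/2$ for $t$ larger than a constant. The posterior of $b$ is proportional to $(1-\epsilon_\mu)\delta_0+e^{b(Z-t)}\mu(db)$.

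For two such measures let $\Psi(s)=\int e^{bs}(\mu_1-\mu_0)(db)$. We claim that, for $\zeta\le1$,
\begin{equation}\label{eq:hell}
|\Psi(s)|\le\zeta\max(e^{b_*s},e^s)\ \text{ for all }s
\quad\Longrightarrow\quad
H^2(G_{\mu_0},G_{\mu_1})\le C\zeta\bar F(t).
\end{equation}
Both likelihood ratios are at least $1/2$, and their difference is $\Psi(Z-t)-\EE_0\Psi(Z-t)$. So $H^2$ is at most the expectation of $g$ at this difference, where $g(z)=\min(|z|,z^2)$. By \eqref{eq:tails}, both $\EE_0[\Psi(Z-t)^2;Z<t]$ and $\EE_0[|\Psi(Z-t)|;Z\ge t]$ are at most $C\zeta\bar F(t)$. The same bound follows for $\EE_0g(\Psi(Z-t))$ and for $(\EE_0\Psi(Z-t))^2$. Since $g(z+z')\le4g(z)+4g(z')$, this proves \eqref{eq:hell}.

\emph{Part (a).}
Choose $t$ with $1\le n\bar F(t)\le C$, and take $\mu_0=0$ and $\mu_1=\zeta\delta_1$. Both priors are supported on $\{\xi_0,\xi_1\}$. By \eqref{eq:hell}, $nH^2\le1/16$ for a small constant $\zeta$. Under $G_{\mu_0}$ the event $\max_iZ_i\ge t$ has probability at least $1-1/e$. On it, the two posterior means of each selected coordinate are at least $\zeta\|v\|/2$ apart. So \eqref{eq:two} applies with $\Delta=\zeta^2\|v\|^2/8$.

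\emph{Matching moments.}
Let $\gamma\in(0,1)$, $m\ge1$ and $z_0=\gamma/(2m)$. By Bernstein's inequality for derivatives, the functional $P\mapsto P(z_0)-P(0)$ has norm at most $\gamma$ on the polynomials of degree at most $m$, with the supremum norm on $[-1,1]$. By the Hahn--Banach theorem it is represented by a signed measure $\lambda$ on $[-1,1]$, of total mass zero and total variation at most $\gamma$. Normalize $\delta_0+\lambda^+$ and $\delta_{z_0}+\lambda^-$ to have mass $8$. Transport them by $z\mapsto\bar b+rz$, where $\bar b=(1+b_*)/2$ and $r=(1-b_*)/4$.

The resulting measures $\mu_0,\mu_1$ on $[b_*,1]$ have equal moments up to order $m$. Each has an atom of mass at least $8(1-\gamma)$, and the two atoms are $rz_0$ apart. Moreover,
\begin{equation}\label{eq:psi}
|\Psi(s)|\le16e^{\bar bs}\sum_{j>m}\frac{(r|s|)^j}{j!}\le2^{4-m}\max(e^{b_*s},e^s).
\end{equation}
If a posterior has an atom of mass at least $3/4$ at $\xi$, the triangle inequality shows that the excess absolute error of an estimate $a$ is at least $\|a-\xi\|/2$. Call a coordinate \emph{good} if each of the two posteriors gives mass at least $3/4$ to its own atom. When the good coordinates carry weight at least $1/2$, we may take $\Delta=rz_0\|v\|/4$ in \eqref{eq:two}. This is of order $\gamma/m$.

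\emph{Part (b).}
Choose $t$ with $32k\le n\bar F(t)\le Ck$. It is large enough when $k\le cn$. Under $G_{\mu_0}$, the number of $Z_i\ge t$ is binomial with mean at least $16k$. By Chebyshev's inequality it is at least $k$ with probability at least $7/8$. By \eqref{eq:tails} there is a constant $s_0$, independent of $\gamma$ and $m$, such that the number of $Z_i\ge t+s_0$ has mean at most $k/16$. So with probability at least $3/4$, the coordinates with $t\le Z_i<t+s_0$ carry at least half of the top-$k$ weight.

Set $\gamma=e^{-s_0}/8$. At such a coordinate, each unnormalized posterior gives mass at least $7$ to its atom and at most $2$ to the rest, so the coordinate is good. By \eqref{eq:hell} and \eqref{eq:psi}, $nH^2\le Ck2^{-m}\le1/16$ for some $m\le C\log(k+1)$. Now apply \eqref{eq:two}.

\emph{Part (c).}
Take any distinct $\xi_0,\xi_1\in\Theta$ and $b_*=1/2$. For $j=0,1$, let $G_j$ be proportional to $\int e^{\chi(b)}\delta_{\xi_b}\mu_j(db)$, so that the posterior of $b$ is proportional to $e^{bZ}\mu_j(db)$. Choose $s_0$ such that $\PP_{\xi_b}(|Z|>s_0)\le1/8$ for all $b\in[0,1]$, and set $\gamma=e^{-s_0}/8$. Coordinates with $|Z_i|\le s_0$ are good. By Markov's inequality they form at least half of the sample with probability at least $3/4$.

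The two laws of $\bY$ are within $Cn\,\EE_0|\Psi(Z)|$ in total variation. By \eqref{eq:psi} this is at most $Cn2^{-m}$, so some $m\le C\log n$ suffices. In the normal location family $\EE_0[e^{\bar bZ}|Z|^j]\le C^j\sqrt{j!}$ for $j\ge1$, and the first inequality in \eqref{eq:psi} gives $\EE_0|\Psi(Z)|\le C^m/\sqrt{m!}$. Then some $m\le C\log n/\log\log n$ suffices. Both claims follow from \eqref{eq:two}. \qed

\begin{thebibliography}{99}\small

\bibitem[Chen et~al.(2025)]{CL25}
J.~Chen, L.~Lei, T.~Sudijono, L.~Sun and T.~Xie. Compound selection decisions: an almost SURE approach. arXiv:2511.11862, 2025.

\bibitem[Coey and Hung(2022)]{CH22}
D.~Coey and K.~Hung. Empirical Bayes selection for value maximization. arXiv:2210.03905, 2022.

\bibitem[Donoho and Jin(2004)]{DJ04}
D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.

\bibitem[Efron(2011)]{E11}
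B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\bibitem[Ghosal and van~der Vaart(2001)]{GV01}
S.~Ghosal and A.~W. van~der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.

\bibitem[Good and Toulmin(1956)]{GT56}
I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 1956.

\bibitem[Greenshtein and Ritov(2009)]{GR09}
E.~Greenshtein and Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57, 2009.

\bibitem[Gu and Koenker(2023)]{GK23}
J.~Gu and R.~Koenker. Invidious comparisons: ranking and selection as compound decisions. \emph{Econometrica} 91, 2023.

\bibitem[Han and Niles-Weed(2024)]{HNW24}
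Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[Hannan and Robbins(1955)]{HR55}
J.~F. Hannan and H.~Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. \emph{Ann. Math. Statist.} 26, 1955.

\bibitem[Hoff and Tokdar(2025)]{HT25}
P.~Hoff and S.~Tokdar. Selective and marginal selective inference for exceptional groups. arXiv:2509.13538, 2025.

\bibitem[Horvitz and Thompson(1952)]{HT52}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 1952.

\bibitem[Ignatiadis and Kankanala(2026)]{IK26}
N.~Ignatiadis and S.~Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.

\bibitem[Ingster(1997)]{I97}
Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.

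\bibitem[Jiang and Zhang(2009)]{JZ09}
W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.

\bibitem[Kiefer and Wolfowitz(1956)]{KW56}
J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.

\bibitem[Kim and Sen(2026)]{KS26}
T.~Kim and B.~Sen. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843, 2026.

\bibitem[Liang and Han(2025)]{LH25}
Y.~Liang and Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

\bibitem[Marton(1986)]{M86}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem[Robbins(1951)]{R51}
H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.

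\bibitem[Weinstein(2021)]{W21}
A.~Weinstein. On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250, 2021.

\bibitem[Wu and Yang(2020)]{WY20}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem[Xie(2026)]{X26}
Z.~Xie. Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551, 2026.

\bibitem[Zhang(2009)]{Z09}
C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 2009.

\end{thebibliography}

\end{document}
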